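# Does Rotation Hide the Features in Vertical Logistic Regression? A Rounding Attack and a Lattice Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-party vertical logistic regression, trained by mini-batch gradient descent on the Taylor-approximated loss. Hu et al. showed that the label party can recover the other party's features when these are one-dimensional, and that an unknown rotation hides them in every higher dimension. Their argument uses real arithmetic, whereas the encrypted protocol runs on integers. We analyze a fixed-point model in which inner products are exact and parameter updates are rounded.

First, we show that rounding down, rounding to nearest and stochastic rounding all reveal the rotation. From polynomially many iterations, an honest-but-curious party recovers features of any dimension to inverse-polynomial accuracy, up to order and sign. We assume enough independent records with smooth distributions, independently sampled batches no larger than the attacker's dimension, and at least logarithmic batch size and word length.

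Second, we prove a lower bound for discrete Gaussian rounding of sufficient polynomial width. Suppose the data are rotation-invariant and well-conditioned in dimension $d$. Then efficiently achieving correlation $d^{-1/2+\nu}$ with even one feature, for any constant $\nu>0$, is as hard as worst-case lattice isomorphism for $\mathbb Z^d$ with polynomially short bases. Correlation of order $d^{-1/2}$ is attained by every nonzero vector in the span of the features.

## 1 Introduction

Organizations often hold different attributes of the same people and are not allowed to pool them. Vertical federated learning (VFL) lets them fit a joint model while each keeps its own columns. A basic instance is vertical logistic regression (VLR) [7], in which homomorphic encryption delivers to each party its own block of the gradient.

Hu et al. [8] asked what this gradient gives away. Let Party $A$ hold the labels and $d_A$ features, and let Party $B$ hold $d$ further features. If the batch size is at most $d_A$, then $A$ can compute the inner products between $B$'s features and $B$'s parameter. For $d=1$ this yields the feature up to sign [8, Theorem 3.5]. For $d\ge2$ they give a hardness result: rotating $B$'s features and parameter together preserves everything $A$ observes [8, Theorem 3.6]. The same symmetry supports later privacy arguments for VFL [14, 19].

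Homomorphic encryption operates on integers, however, and [8] sets the encoding aside. A party that stores its parameter with a fixed number of bits must round after each step, and it rounds along its true coordinate axes. It is not evident that this helps an efficient adversary. The errors affect the last bit of a vector that $A$ never sees, and finding the axes of a rotated grid is a problem on which cryptosystems are built.

We show that the answer depends on the distribution of the rounding errors. Our contributions are as follows.

- **An attack in every dimension (Theorem 3.4).** Under standard rounding, a passive $A$ approximately recovers all of $B$'s features in polynomial time, up to a signed permutation. We assume smooth independent records, independent batches and the size conditions (3). Under stochastic rounding the signed permutation is unavoidable.
- **A lower bound (Theorem 4.5).** Under sufficiently wide Gaussian rounding and rotation-invariant data, even weak recovery of one feature solves a worst-case lattice problem. For well-conditioned data, the correlation threshold has the optimal exponent.
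- **A separation (Corollary 4.6).** Both results apply to one explicit data distribution. Only the rounding of $B$'s updates differs.

The attack is asymptotic. Its polynomial has large degree, and we report no experiments.

Section 2 gives the model, Section 3 the attack and Section 4 the countermeasure. Section 5 concludes, and the appendix contains two deferred proofs.

### 1.1 Related Works

**Feature Leakage in VFL.** Earlier training-time attacks that resolve the rotation use additional power. Weng et al. [17] corrupt the coordinator, and Li et al. [10] assume that part of the victim's data is known. Ye et al. [19] show that general features cannot be reconstructed in exact arithmetic, and recover binary features by a search exponential in the dimension. We know of no earlier efficient passive attack that works for rotation-invariant data with $d\ge2$.

**Learning from Rounding Errors.** The last step of our attack is independent component analysis, as in Frieze, Jerrum and Kannan [5]. Nguyen and Regev [13] used this method to break lattice signatures whose rounding errors fill a secret parallelepiped. Gentry, Peikert and Vaikuntanathan [6] removed that leak by Gaussian sampling. We borrow both ideas. The new difficulties are that our errors are not observed and that they come from a single dependent trajectory. The uniform model of quantization noise is classical [18], and Mironov [12] showed that finite precision can defeat differential privacy.

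**Lattice Isomorphism.** Ducas and van Woerden [4] and Bennett et al. [1] base cryptography on rotated lattices. Re-randomizing an instance by Gaussian sampling comes from these works and from Jiang et al. [9]. Our additional step, Lemma 4.4, recovers the exact axes from real vectors that are only weakly correlated with them.

## 2 Preliminaries

### 2.1 Fixed-point Vertical Logistic Regression

Let $D=d_A+d$, and let $h=2^{-\iota}$ be the grid step. There are $n$ records $(x_i,y_i)$, with $x_i=(x_i^A,x_i^B)\in h\mathbb Z^D$ and $y_i\in\{-1,1\}$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^B$ and columns $X_1,\dots,X_d$. Unmarked norms are Euclidean or spectral.

**Mini-batch Gradient Descent.** The parameter is $\theta_t=(\theta_t^A,\theta_t^B)\in h\mathbb Z^D$. The batches $\mathcal B_t$ are independent uniform $s$-subsets of $[n]$. The learning rate is $\eta\in(0,1]$, and $\gamma=\eta/(4s)$. With the Taylor approximation used in [8], put

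$$f_{i,t}=\langle\theta_{t-1},x_i\rangle-2y_i,\qquad g_{i,t}=\langle\theta^B_{t-1},x_i^B\rangle .$$

Inner products and gradient sums are computed exactly, as integer arithmetic permits. Party $B$ updates

$$\theta_t^B=\theta_{t-1}^B+h(u_t+\xi_t),\qquad u_t=-\frac{\gamma}{h}\sum_{i\in\mathcal B_t}f_{i,t}x_i^B, \tag{1}$$

where $u_t+\xi_t\in\mathbb Z^d$ is the rounding of $u_t$. Party $A$ updates its block in the same way.

**Standard Rounding.** A *standard rule* sends each coordinate $u$ to $\lfloor u+W\rfloor$, where $W$ is a fresh sample from a fixed bounded distribution. Taking $W=0$ rounds down, $W=1/2$ rounds to nearest, and $W$ uniform on $[0,1)$ is stochastic rounding.

Let $\xi^*\in\mathbb R^d$ have independent coordinates distributed as $W-U$, with $U$ uniform on $[0,1)$ and independent of $W$. This is the error on inputs that are uniform modulo 1. Write $\mu$ for the mean of a coordinate and $\kappa_j$ for its cumulants. A bounded nonconstant variable is not Gaussian, so we may fix $r\ge3$ with $\kappa_r\neq0$. For the three rules above, $r=4$ works.

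**Data Assumption.** For the attack, the records are independent, $\|x_i\|\le1$, and for some $\Lambda\ge1$,

$$d_{\rm TV}\big((x_i+v,y_i),(x_i,y_i)\big)\le\Lambda\|v\|\qquad\text{for all }v\in h\mathbb Z^D. \tag{2}$$

This is a quantitative form of the continuity assumption in [8]. It holds with $\Lambda$ independent of $h$ when the records are rounded samples from class-conditional densities of bounded variation.

### 2.2 Threat Models

**Adversary's Objective.** Party $A$ wants the columns of $X$. A *signed permutation* reorders these columns and changes their signs.

**Passive Adversary.** In Section 3, $A$ follows the protocol. It knows its own data and parameter, the batches, the dimensions, $h$ and the rounding rule. The gradient oracle of [8] gives it $\sum_{i\in\mathcal B_t}f_{i,t}x_i^A$ at iteration $t$.

**Strong Adversary.** In Section 4, $A$ also receives $XX^\top$ and every vector $X\theta_t^B$. It may choose the batches and the coefficients $f_{i,t}$ in (1) adaptively. It cannot otherwise tamper with $B$'s gradient.

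### 2.3 Recovering Axes

For an orthogonal matrix $Q$ with columns $q_k$, let $\Pi_Q$ be the orthogonal projector of $\mathbb R^{d\times d}$ onto the span of the matrices $q_kq_k^\top$. Both main proofs end with the following standard step.

**Lemma 2.1.** *Given $\hat\Pi$ with $\|\hat\Pi-\Pi_Q\|\le\tau$, a polynomial-time algorithm finds the $q_k$, up to order and sign, each within $6d^3\tau/\delta^2$, with probability at least $1-\delta$.*

*Proof.* Draw a standard Gaussian matrix $G$. Then $\Pi_QG=\sum_k\lambda_kq_kq_k^\top$, with independent standard normal $\lambda_k$. With probability at least $1-\delta$, the $\lambda_k$ are $\delta/d^2$-separated and $\|G\|_F\le2d/\delta$. Output the eigenvectors of the symmetric part of $\hat\Pi G$. By the Davis–Kahan theorem [20], a perturbation $E$ moves an eigenvector with gap $g$ by at most $2^{3/2}\|E\|/g$, up to sign. ∎

## 3 Privacy Analysis for Party $B$

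Fix a standard rule. Constants in $O(\cdot)$ depend only on this rule. Let $\epsilon,\delta\in(0,1)$, let $R_0\ge\max\{1,\|\theta_0\|\}$, and put $N=n\Lambda R_0/(\eta\epsilon\delta)$. We assume

$$\iota\ge C\log N,\qquad C\log N\le s\le d_A,\qquad n\ge CD\iota . \tag{3}$$

Set $\beta=N^{-C_1}$ and $T=\lceil\beta^{-2}\rceil$. Party $A$ is given $N$ and observes $T+1$ iterations.

The exponents in the expressions $N^{O(1)}$ below do not depend on $C_1$ or $C$. We choose $C_1$ large relative to those exponents, and then $C$ large relative to $C_1$. Thus $h$ is smaller than any fixed power of $1/(NT)$ that we need. Also $s\le n/16$ and $D,\iota\le n\le N$. Since $\|I-\gamma\sum_{i\in\mathcal B_t}x_ix_i^\top\|\le1$, we always have $\|\theta_t\|\le R_0+t$.

We begin with the grid version of [8, Corollary 3.2].

**Lemma 3.1.** *With probability at least $1-\delta/10$, Party $A$ can compute $f_{i,t}$ and $g_{i,t}$ for all $t\le T+1$ and $i\in\mathcal B_t$.*

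*Proof.* Let $w\ne0$, say with $w_a>0$. By (2),

$$\Pr[\langle w,x_i\rangle=0]\le\Pr[\langle w,x_i\rangle\le0]-\Pr[\langle w,x_i+he_a\rangle\le0]\le\Lambda h .$$

Expose the $s\le d_A$ vectors $x_i^A$ of a batch one at a time. They are linearly dependent with probability at most $s\Lambda h$, and we take a union bound over $t$. When they are independent, the gradient determines the $f_{i,t}$. Subtracting $A$'s own terms gives $g_{i,t}$. ∎

Next we show that the choice of batch makes the rounding errors resemble $\xi^*$, even for a deterministic rule. Let $\mathcal F_t$ contain the data, the initialization and all randomness through iteration $t$. Call $t$ *regular* if $\|\theta_{t-1}\|_\infty\ge h^{1/3}$.

**Lemma 3.2.** *With probability at least $1-\delta/10$ over the data, $\sigma_{\min}(X)\ge N^{-O(1)}$ and the following hold for all $t\le T$.*

*(a) $\Pr[t+1\text{ is not regular}\mid\mathcal F_{t-1}]\le\beta$.*

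*(b) If $t$ is regular, $S\subseteq[n]$ has at most $r$ elements, and $m$ is a monomial of degree at most $r$, then*

$$\big|\mathbb E[m(\xi_t)\mid\mathcal F_{t-1},\,S\subseteq\mathcal B_t]-\mathbb E\,m(\xi^*)\big|\le\beta .$$

The proof is in Appendix A. From now on, fix a dataset with these properties.

To observe the errors, $A$ uses records that occur in two consecutive batches. Let $\mathcal T_i=\{t\le T:i\in\mathcal B_t\cap\mathcal B_{t+1}\}$, and let

$$F_t=\big(1,\ (f_{j,t}\mathbf 1[j\in\mathcal B_t])_{j\in[n]}\big)\in\mathbb R^{n+1}.$$

For $t\in\mathcal T_i$, Eq. (1) gives

$$\frac{g_{i,t+1}-g_{i,t}}h=\langle v_i^*,F_t\rangle+\zeta_{i,t},\qquad \zeta_{i,t}=\langle x_i^B,\xi_t-\mu\mathbf 1\rangle . \tag{4}$$

Here $v_i^*$ has entries $\mu\langle x_i^B,\mathbf 1\rangle$ and $-\gamma\langle x_i^B,x_j^B\rangle/h$, so $\|v_i^*\|_\infty\le1/h$. Moreover $|\zeta_{i,t}|\le M$ for a known $M$ with $1\le M=O(\sqrt d)$.

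Party $A$ knows $F_t$ and the left side of (4). It fits $\hat v_i$ by least squares over $t\in\mathcal T_i$, subject to $\|\hat v_i\|_\infty\le1/h$. Let $\hat\zeta_{i,t}$ be the residuals, clipped to $[-M,M]$.

**Lemma 3.3.** *With probability at least $1-\delta/5$, at most $20\beta T/\delta$ times $t\le T$ are not regular, and for every $i$,*

$$\sum_{t\in\mathcal T_i}(\hat\zeta_{i,t}-\zeta_{i,t})^2\le N^{O(1)}\beta T .$$

Usual regression bounds do not apply, because for a deterministic rule $\zeta_{i,t}$ is a function of $F_t$. The proof, in Appendix A, uses only that the two are nearly uncorrelated.

We will use the following concentration bound twice. Suppose $V_t$ is $\mathcal F_{t+1}$-measurable and $|V_t|\le\Gamma$. Azuma's inequality, applied separately to even and odd $t$, gives

$$\Pr\Big[\Big|\sum_{t\le T}\big(V_t-\mathbb E[V_t\mid\mathcal F_{t-1}]\big)\Big|>6\Gamma\sqrt{T\ell}\Big]\le4e^{-\ell}. \tag{5}$$

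**Algorithm 1: Passive attack of Party $A$**

1. Compute the residuals $\hat\zeta_{i,t}$.
2. For each tuple $I=(i_1,\dots,i_l)\in[n]^l$ with $l\le r$, let $S$ be its set of entries and $p_S=\Pr[S\subseteq\mathcal B_1]$. Compute
$$\hat m_I=\frac1{Tp_S^2}\sum_{t\le T:\ S\subseteq\mathcal B_t\cap\mathcal B_{t+1}}\hat\zeta_{i_1,t}\cdots\hat\zeta_{i_l,t}.$$
3. Convert these moments into cumulant tensors of orders $2$ and $r$. Divide by $\kappa_2$ and $\kappa_r$ to obtain $\hat K$ and $\hat{\mathcal C}$.
4. Find $Z\in\mathbb R^{n\times d}$ minimizing $\|ZZ^\top-\hat K\|_F$.
5. Apply the pseudoinverse $Z^+$ to every mode of $\hat{\mathcal C}$. Reshape the result into a $d^2\times d^{r-2}$ matrix $E$.
6. Apply Lemma 2.1 to $EE^\top$, collect the vectors in a matrix $\hat Q$, and output $\hat X=Z\hat Q$.

**Theorem 3.4.** *For every standard rule there is a constant $C$ with the following property. In the model of Section 2.1, under the data assumption and (3), Algorithm 1 uses at most $N^C$ iterations and time polynomial in $N$. With probability at least $1-\delta$, there is a signed permutation matrix $P$ such that*

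$$\|\hat X-XP\|_F\le\epsilon .$$

*Proof.* Write $\approx$ for equality up to $N^{O(1)}\sqrt\beta$. Let $m_I$ be the moment, indexed by $I$, of the random vector $X(\xi^*-\mu\mathbf 1)$. We first show that $\hat m_I\approx m_I$.

We have $p_S\ge n^{-r}$. By Lemma 3.3 and Cauchy–Schwarz, replacing $\hat\zeta$ by $\zeta$ in Step 2 changes $\hat m_I$ by at most $N^{O(1)}\sqrt\beta$. Now take

$$V_t=\mathbf 1[S\subseteq\mathcal B_t\cap\mathcal B_{t+1}]\,\zeta_{i_1,t}\cdots\zeta_{i_l,t}.$$

The batch $\mathcal B_{t+1}$ is independent of $\mathcal F_t$. Expanding the product into monomials, Lemma 3.2(b) shows that for regular $t$,

$$\big|\mathbb E[V_t\mid\mathcal F_{t-1}]-p_S^2m_I\big|\le N^{O(1)}\beta .$$

The other times contribute at most $N^{O(1)}\beta T$ in total. By (5) and a union bound, $\hat m_I\approx m_I$ for all $I$, except with additional probability $\delta/10$.

Cumulants are fixed polynomials in the moments. They are also multilinear, and additive over independent summands. Therefore

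$$\hat K\approx XX^\top,\qquad\hat{\mathcal C}\approx\sum_{k=1}^dX_k^{\otimes r}.$$

By the choice of $Z$, also $ZZ^\top\approx XX^\top$. By [15, Lemma 5.4], some orthogonal $Q$ satisfies

$$\|Z-XQ^\top\|_F\le\frac{2\|ZZ^\top-XX^\top\|_F}{\sigma_{\min}(X)}.$$

So $Z\approx XQ^\top$, and $\sigma_{\min}(Z)\ge\sigma_{\min}(X)/2$. The identity $Z^+X-Q=Z^+(XQ^\top-Z)Q$ then gives $Z^+X_k\approx q_k$.

Step 5 thus produces approximately $\sum_kq_k^{\otimes r}$. Since $r\ge3$, the vectors $q_k^{\otimes(r-2)}$ are orthonormal, so $EE^\top\approx\Pi_Q$. Lemma 2.1, with failure probability $\delta/10$, gives $\hat Q\approx QP$. Hence $\hat X\approx XP$. The error is at most $\epsilon$ when $C_1$ is large, and the failure probabilities sum to less than $\delta$. ∎

The batch size may be much smaller than $d$, and the initialization may be unknown to $A$. The remaining ambiguity cannot be removed in general.

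**Proposition 3.5.** *Under stochastic rounding, for every signed permutation $P$, the inputs $(X,\theta_0^B)$ and $(XP,P^\top\theta_0^B)$ give $A$ identically distributed views.*

*Proof.* Stochastic rounding commutes in distribution with signed permutations. We can therefore couple the two runs so that $B$'s parameters are $\theta_t^B$ and $P^\top\theta_t^B$ at all times. All the $g_{i,t}$ then agree. ∎

## 4 Countermeasure

### 4.1 Gaussian Rounding

The attack relies on a nonzero higher cumulant, which suggests making the errors Gaussian.

**Definition 4.1.** *Gaussian rounding of width $\sigma$* sends $u\in\mathbb R^d$ to $z\in\mathbb Z^d$ with probability proportional to $\exp(-\pi\|z-u\|^2/\sigma^2)$.

In the modified algorithm, $B$ encodes each raw feature vector $\bar x_i^B$ as $h$ times the Gaussian rounding of $\bar x_i^B/h$. It starts from $\theta_0^B=0$ and uses Gaussian rounding in (1). Nothing else changes.

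This cannot restore information-theoretic hiding against the strong adversary. Suppose the rows of $X/h$ generate $\mathbb Z^d$. Any grid matrix with the same Gram matrix is $XO$ for an orthogonal integer matrix $O$, and such a matrix is a signed permutation. We therefore rely on a computational problem.

**Definition 4.2.** In $\mathbb Z\mathrm{LIP}_L$, one is given a basis $b_1,\dots,b_d$ of $Q\mathbb Z^d$, where $Q$ is an unknown orthogonal matrix and $\|b_j\|\le L$. The task is to find the columns of $Q$ up to order and sign.

The input can be specified exactly by its integer Gram matrix. As is customary, we suppress the polynomial precision used for real linear algebra and sampling. The general problem can be solved in time $2^{d/2+o(d)}$ [1]. To our knowledge, no polynomial-time algorithm is known when $L$ is a sufficiently large polynomial.

### 4.2 Utility and Privacy Guarantees

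#### 4.2.1 Utility Analysis

**Proposition 4.3.** *Suppose $\|x_i\|\le1$ and $\sigma\ge1$. Let $\theta_t^\circ$ be the unrounded trajectory with the same encoded data, initialization and batches. With probability at least $1-\delta$, for all $t\le T$,*

$$\|\theta_t-\theta_t^\circ\|=O\Big(th\sigma\sqrt{D\log(2DT/\delta)}\Big).$$

*Proof.* The exact update is nonexpansive, so the distance is at most the sum of the norms of the rounding errors. Gaussian rounding acts independently on coordinates, and a coordinate error exceeds $a$ with probability $O(e^{-\pi a^2/\sigma^2})$. Take a union bound. ∎

For a standard rule the same argument gives $O(th\sqrt D)$. When all parameters are polynomial in $d$, this bound is restored by $O(\log d)$ extra bits.

#### 4.2.2 Privacy Analysis

The main step shows that a symmetric source of weak hints determines the axes.

**Lemma 4.4.** *Fix $\nu,b>0$ and let $d$ be sufficiently large. Let $z$ be a random unit vector whose law is invariant under signed permutations, with*

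$$\Pr\big[\|z\|_\infty\ge d^{-1/2+\nu}\big]\ge d^{-b}.$$

*Given independent samples of $Qz$, for an unknown orthogonal $Q$, one can compute $\Pi_Q$ to accuracy $\tau\in(0,1)$ in time polynomial in $d/\tau$, with probability at least $0.9$.*

*Proof.* **Some moment has a large traceless part.** Fix an even $k\ge(b+2)/\nu$. By symmetry,

$$\mathbb Ez_1^k\ge d^{-1}\,\mathbb E\|z\|_\infty^k\ge d^{1-k/2}.$$

On the sphere, expand $z_1^k=\sum_{j=0}^kY_j(z)$ in spherical harmonics. The constant $Y_0$ is the uniform average, which is at most $k^kd^{-k/2}$. Hence $\sum_{j\ge1}\mathbb EY_j(z)\ge d^{-k/2}$.

Write $Y_j(z)=\langle A_j,z^{\otimes j}\rangle$, with $A_j$ symmetric and traceless. For a standard Gaussian $g$ we have $\mathbb E\langle A_j,g^{\otimes j}\rangle^2=j!\|A_j\|_F^2$. Dividing by $\mathbb E\|g\|^{2j}$ and using orthogonality of the harmonics,

$$\frac{j!\,\|A_j\|_F^2}{d(d+2)\cdots(d+2j-2)}=\|Y_j\|_{L^2}^2\le1 .$$

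So $\|A_j\|_F\le(d+2k)^{k/2}$. Let $H_j$ be the orthogonal projection of $\mathbb Ez^{\otimes j}$ onto the symmetric traceless tensors. Since $\mathbb EY_j(z)=\langle A_j,H_j\rangle$, we get

$$\max_{1\le j\le k}\|H_j\|_F\ge d^{-k-1}. \tag{6}$$

**Any nonzero $H_j$ reveals the axes.** Let $H=H_j/\|H_j\|_F$. By sign invariance, every index occurs an even number of times in each nonzero entry of $H$. In particular $j$ is even.

Reshape $H$ into a $d^2\times d^{j-2}$ matrix, and put $\mathcal N=HH^\top$. This is a positive semidefinite operator of trace one on $d\times d$ matrices. It annihilates the antisymmetric matrices because $H$ is symmetric, and the identity because $H$ is traceless.

By the parity condition, the entry of $\mathcal N$ in row $(i_1,i_2)$ and column $(i_1',i_2')$ vanishes unless both pairs are diagonal or $\{i_1,i_2\}=\{i_1',i_2'\}$. Permutation invariance now shows that $\mathcal N$ acts as a scalar $\lambda_1$ on the traceless diagonal matrices. It acts as a scalar $\lambda_2$ on the symmetric matrices with zero diagonal.

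In each nonzero entry of $H$, the first index equals at least one of the other $j-1$. Since $H$ is symmetric,

$$(d-1)\lambda_1=\sum_{i_1=i_2}H_{i_1\dots i_j}^2\ge\frac1{j-1}.$$

On the other hand, $\binom d2\lambda_2\le1$. For $d\ge4k$ we obtain $\lambda_1-\lambda_2\ge1/(2kd)$. The top $d-1$ eigenvectors of $\mathcal N$, together with the identity, therefore span the diagonal matrices.

**Estimation.** Every operation above commutes with rotations. Applied to $Qz$, the construction gives $\Pi_Q$. The moment tensors have polynomial size, and $m$ samples estimate each with mean squared Frobenius error at most $1/m$. Choose the $j$ whose estimated traceless part is largest. By (6), the eigenvalue gap and the Davis–Kahan theorem, polynomially many samples suffice. ∎

For a nonzero guess $c\in\mathbb R^n$ of a feature column, define

$$\operatorname{corr}(c,X)=\max_k\frac{|\langle c,X_k\rangle|}{\|c\|\,\|X_k\|},\qquad\operatorname{cond}(X)=\frac{\sigma_{\max}(X)}{\sigma_{\min}(X)}.$$

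Call the raw dataset *rotation-invariant* if its joint law is unchanged when any fixed orthogonal matrix is applied to all the $\bar x_i^B$. Some such assumption is needed, since a known anisotropic covariance can already identify the axes.

**Theorem 4.5.** *Fix $\nu,b>0$. Let $n,d_A,T,\iota,L,\sigma$ be at most polynomial in $d$, with $\sigma\ge L\sqrt{\ln(2d+4)}$. Let the raw dataset be efficiently samplable and rotation-invariant, and let $B$ run the algorithm of Section 4.1 for $T$ iterations. Suppose a polynomial-time strong adversary outputs $c$ with*

$$\operatorname{corr}(c,X)\ge\operatorname{cond}(X)\,d^{-1/2+\nu}$$

*with probability at least $d^{-b}$. Then, in every sufficiently large dimension where this holds, a randomized polynomial-time algorithm solves each instance of $\mathbb Z\mathrm{LIP}_L$ with probability at least $2/3$.*

*Proof.* Let $\mathcal L=Q\mathbb Z^d$ be the instance. We use [2, Lemma 2.3]. Given a basis whose Gram–Schmidt vectors have length at most $L$, it samples in polynomial time the discrete Gaussian on any coset of $\mathcal L$, for any width at least $L\sqrt{\ln(2d+4)/\pi}$.

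Sample a raw dataset and run the adversary against a simulated $B$ that rounds to $\mathcal L$ in place of $\mathbb Z^d$. Applying $Q^\top$ to all of this party's vectors gives an execution with exactly the real distribution, by rotation invariance. The adversary's view is the same, because it depends on these vectors only through inner products. The simulator thus holds $XQ^\top$ and $c$, where $(X,c)$ has its real law.

Let $z=X^\top c/\|X^\top c\|$, and take $z$ uniform on the sphere if $X^\top c=0$. The simulator can sample $Qz$. The raw data and Gaussian rounding are invariant under signed permutations, which also preserve the view. So the law of $z$ is invariant under them. Furthermore,

$$\|z\|_\infty\ge\frac{\operatorname{corr}(c,X)\,\|c\|\,\sigma_{\min}(X)}{\sigma_{\max}(X)\,\|c\|}.$$

When the adversary succeeds, this is at least $d^{-1/2+\nu}$.

Independent simulations, Lemma 4.4 and Lemma 2.1 now give vectors $\hat q_k$ within $1/(3L)$ of the axes, up to order and sign, with probability at least $0.8$. Each $\langle b_j,q_k\rangle$ is an integer, so rounding $\langle b_j,\hat q_k\rangle$ recovers it exactly. These integers determine the $q_k$. ∎

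The exponent $-1/2$ is optimal. Every nonzero $c$ in the column space of $X$ satisfies $\|X^\top c\|\ge\sigma_{\min}(X)\|c\|$, and hence $\operatorname{corr}(c,X)\ge d^{-1/2}/\operatorname{cond}(X)$. The strong adversary can output a column of $XX^\top$.

Finally, we place both theorems on the same data. Take $d_A=s=d$, $n=d^2$, $\iota=\lceil\log^2d\rceil$, $\eta=1$ and $\theta_0=0$. Draw raw features independently and uniformly from the ball of radius $1/2$ in $\mathbb R^{2d}$. Draw labels from a logistic model with a uniformly random unit weight vector. Fix polynomials $L,\sigma$ as in Theorem 4.5. Encode $B$'s features by Gaussian rounding and $A$'s by rounding to nearest.

**Corollary 4.6.** *For these data and large $d$:*

1. *If $B$ rounds its updates by a standard rule, a passive $A$ recovers $X$ within Frobenius error $1/d$, up to a signed permutation, with probability at least $0.9$. It uses polynomial time and polynomially many iterations.*
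2. *If $B$ uses Gaussian rounding, then achieving $\operatorname{corr}(c,X)\ge d^{-1/2+\nu}$ in polynomial time with inverse-polynomial probability is as hard as $\mathbb Z\mathrm{LIP}_L$, for every constant $\nu>0$.*

*Proof.* Given the weight vector, the raw records are independent and satisfy (2) with $\Lambda=O(d)$. Encoding commutes with grid shifts, so it preserves (2). Each encoded record has norm at most one except with probability below $h$, and conditioning on this increases $\Lambda$ by at most 2. Thus $N$ is polynomial in $d$, (3) holds, and Theorem 3.4 gives the first claim.

The raw rows $\bar x_i^B$ are isotropic and sub-Gaussian after scaling. Their matrix therefore has singular values $\Theta(\sqrt{n/d})$ except with probability $e^{-\Omega(d)}$ [16, Theorem 4.6.1]. Outside another event of that probability, encoding changes them by $o(1)$. So $\operatorname{cond}(X)=O(1)$, and Theorem 4.5 applies with $\nu/2$. ∎

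## 5 Conclusion

Under our assumptions, the one-dimensional feature attack of [8] has a counterpart in every dimension once parameters are rounded in a standard way. With wide Gaussian rounding and rotation-invariant data, their hardness result survives in computational form, with the optimal correlation exponent.

We have not analyzed the attack for epoch-wise reshuffling, or for implementations that also round inner products. The smallest Gaussian width that gives security also remains open.

## A Omitted Proofs from Section 3

### Proof of Lemma 3.2

Put $\rho=1/(100\Lambda)$, $R=h^{-0.01}$ and $\chi(u)=\exp(2\pi\sqrt{-1}\,u)$. By the choice of $C$, each of $1/\rho$, $1/\gamma$, $D$ and $R_0+T$ is at most $R$.

**Step 1: anti-concentration.** Let $(x,y)$ be one record and $c$ any real function. Let $w\in\mathbb R^D$ have $\tau=\|w\|_\infty\in(0,1/(10h)]$. We claim that

$$\Pr\Big[\operatorname{dist}\big(\langle w,x\rangle+c(y),\mathbb Z\big)<\tfrac1{40}\min\{1,\rho\tau\}\Big]\le0.11 . \tag{7}$$

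Choose $a$ with $|w_a|=\tau$, and the largest integer $\ell\ge1$ with $\ell h\le\min\{\rho,1/\tau\}/10$. Then $\lambda=\ell h\tau$ lies between $\min\{1,\rho\tau\}/20$ and $1/10$. The ten events

$$\operatorname{dist}\big(\langle w,x+j\ell he_a\rangle+c(y),\mathbb Z\big)<\lambda/2,\qquad j=0,\dots,9,$$

are disjoint. By (2), each has probability within $0.01$ of the first. This proves (7).

Apply (7) to a net of the unit sphere in $B$'s coordinates, of mesh $\rho/(80\sqrt d)$ and size at most $h^{-D}$. Except with probability $h^{-D}0.11^n$, every net point $w$ has a record with $|\langle w,x_i^B\rangle|\ge\rho/(40\sqrt d)$. In that case $\sigma_{\min}(X)\ge\rho/(80\sqrt d)$.

**Step 2: one record.** Call $(\theta,k)$ *admissible* if $\theta\in h\mathbb Z^D$, $\|\theta\|\le R$, and one of the following holds:

- (i) $k\in\mathbb Z^d$, $1\le\|k\|_\infty\le R$, and $\|\theta\|_\infty\ge h^{1/3}$;
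- (ii) $k=h^{3/4}\ell e_1\in\mathbb R^d$ for an integer $1\le|\ell|\le R$.

Regard $k$ as a vector in $\mathbb R^D$ supported on $B$'s coordinates, and set

$$\phi(x,y)=\frac\gamma h\big(\langle\theta,x\rangle-2y\big)\langle k,x\rangle .$$

We show that $|\mathbb E\chi(\phi(x,y))|\le1/4$.

Choose $a$ with $|k_a|=\|k\|_\infty$. Put $w=\gamma(k_a\theta+\theta_ak)$, $\tau=\|w\|_\infty$ and $\omega=\langle w,x\rangle-2\gamma k_ay$. Expanding gives

$$\phi(x+jhe_a,y)=\phi(x,y)+j\omega+j^2hw_a/2 . \tag{8}$$

Since $w_a=2\gamma k_a\theta_a$, we have $\gamma|\theta_a|\|k\|_\infty\le\tau/2$. It follows that

$$\tfrac23\gamma|k_a|\|\theta\|_\infty\le\tau\le2\gamma|k_a|\|\theta\|_\infty .$$

We claim that some $\alpha\in[h^{0.9},1/2]$ satisfies

$$\Pr[\operatorname{dist}(\omega,\mathbb Z)<\alpha]\le0.11,\qquad h\tau/\alpha^2\le h^{0.1}.$$

In case (ii) with $\|\theta\|\le1/2$, we always have $\gamma|k_a|\le|\omega|\le3\gamma|k_a|<1/2$. Take $\alpha=\gamma|k_a|$, so that $\alpha\ge h^{0.76}$ and $\tau\le\alpha$.

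In all remaining cases, $h^{0.8}\le\tau\le h^{-0.1}$. Take $\alpha=\min\{1,\rho\tau\}/40$ and use (7). Here $h\tau/\alpha^2\le1600h^{0.18}$, which proves the claim.

Now average (8) over $0\le j<J=\lceil10/\alpha\rceil$. The shifts have length at most $11h^{0.1}\le\rho$, so each changes $\mathbb E\chi(\phi)$ by at most $0.02$. The quadratic term is $O(h^{0.1})$. When $\operatorname{dist}(\omega,\mathbb Z)\ge\alpha$, the average of $\chi(j\omega)$ has modulus at most $1/(2J\alpha)\le0.05$. Hence

$$|\mathbb E\chi(\phi)|\le0.02+0.11+0.05+O(h^{0.1})\le1/4 .$$

**Step 3: all parameters at once.** There are at most $h^{-2D}$ admissible pairs. Apply Hoeffding's inequality to real and imaginary parts. Except with probability $4h^{-2D}e^{-n/128}$, every admissible pair satisfies

$$\Big|\frac1n\sum_{j=1}^nz_j\Big|\le\frac12,\qquad z_j=\chi(-\phi(x_j,y_j)). \tag{9}$$

By (3), the failure probabilities here and in Step 1 sum to at most $\delta/10$. Because (9) is uniform in $\theta$, it applies to the data-dependent vector $\theta_{t-1}$.

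**Step 4: one batch.** Condition on $\mathcal F_{t-1}$ and on $S\subseteq\mathcal B_t$, and let $(\theta_{t-1},k)$ be admissible. Then $\chi(\langle k,u_t\rangle)=\prod_{j\in\mathcal B_t}z_j$.

Generate $\mathcal B_t\setminus S$ by drawing $s-|S|$ disjoint pairs and choosing one member of each by a fair coin. Averaging over the coins leaves a product of factors $(z_j+z_{j'})/2$.

Before each pair is drawn, at most $2s\le n/8$ indices are unavailable. By (9), the mean of the available $z_j$ has modulus at most $5/7$. For a random distinct pair this gives $\mathbb E\operatorname{Re}(z_j\bar z_{j'})\le25/49$, and so $\mathbb E|z_j+z_{j'}|/2\le\sqrt{37/49}<0.9$. Therefore

$$\big|\mathbb E[\chi(\langle k,u_t\rangle)\mid\mathcal F_{t-1},\,S\subseteq\mathcal B_t]\big|\le0.9^{\,s-r}. \tag{10}$$

**Step 5: equidistribution.** The discrepancy of a random point $u\in[0,1)^l$ is the largest difference between the probability and the volume of an axis-parallel box. The Erdős–Turán–Koksma inequality [3] bounds it by

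$$O_l\Big(1/H+\sum_{k\in\mathbb Z^l,\ 0<\|k\|_\infty\le H}|\mathbb E\chi(\langle k,u\rangle)|\Big).$$

By the Koksma–Hlawka inequality [3], the expectation of a polynomial with bounded degree and coefficients differs from its integral by $O(\text{discrepancy})$. Take $H=\lceil N/\beta\rceil\le R$.

For (b), condition also on the offsets $W_a$, so that $\xi_{t,a}=W_a-\{u_{t,a}+W_a\}$. The monomial involves at most $r$ of these fractional parts. The offsets do not affect the moduli in (10), so their joint discrepancy is $O(1/H+H^r0.9^{s-r})=O(\beta/N)$. Apply Koksma–Hlawka and average over the offsets.

For (a), case (ii) gives the same discrepancy bound for $h^{3/4}u_{t,1}$ modulo 1, whatever $\theta_{t-1}$ is. By (1), the event $\|\theta_t\|_\infty<h^{1/3}$ confines this quantity to an $\mathcal F_{t-1}$-measurable interval of length $O(h^{1/12})$. Its probability is $O(h^{1/12}+\beta/N)\le\beta$. ∎

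### Proof of Lemma 3.3

By Lemma 3.2(a), the expected number of times that are not regular is at most $1+\beta T\le2\beta T$. Markov's inequality gives the first claim, with failure probability $\delta/10$.

Fix $i$. For $\Delta\in[-2/h,2/h]^{n+1}$, let $a_t=\langle\Delta,F_t\rangle$. At $\Delta=\hat v_i-v_i^*$ we have $|\hat\zeta_{i,t}-\zeta_{i,t}|\le|a_t|$. Optimality of $\hat v_i$ gives $\sum a_t^2\le2\sum a_t\zeta_{i,t}$, with sums over $\mathcal T_i$. We rewrite this in offset form, as in [11], and truncate:

$$\sum_{t\in\mathcal T_i}a_t^2\le\sum_{t\in\mathcal T_i}\psi_t(\Delta),\qquad\psi_t(\Delta)=\max\{4a_t\zeta_{i,t}-a_t^2,\,-\Gamma\}. \tag{11}$$

Here $\alpha_0=16Mn^2$ and $\Gamma=2n\alpha_0^2$. Note that $-\Gamma\le\psi_t\le4M^2$.

Now let $\Delta$ be deterministic and $t$ regular. Condition on $\mathcal F_{t-1}$ and on $i\in\mathcal B_t$. Then

$$a_t=\sum_{j\in\mathcal B_t\setminus\{i\}}c_j,\qquad c_j=\Delta_jf_{j,t}+\frac{\Delta_0+\Delta_if_{i,t}}{s-1}\quad(j\ne i),$$

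where the $c_j$ are fixed by the conditioning. Let $\alpha=\|c\|$, so that $a_t^2\le n\alpha^2$.

*Case $\alpha\le\alpha_0$.* The truncation is inactive. Lemma 3.2(b) with $S=\{i,j\}$ gives

$$\mathbb E\psi_t\le4\sum_{j\ne i}|c_j|\,\big|\mathbb E[\zeta_{i,t}\mid j\in\mathcal B_t]\big|\le4\alpha_0\sqrt{nd}\,\beta .$$

*Case $\alpha>\alpha_0$.* Put $p_1=\frac{s-1}{n-1}$ and $p_2=p_1\frac{s-2}{n-2}$. Then

$$\mathbb Ea_t^2=(p_1-p_2)\alpha^2+p_2\Big(\sum_jc_j\Big)^2\ge\frac{\alpha^2}{2n}.$$

Since $a_t^2\le n\alpha^2$, the event $a_t^2\ge\alpha^2/(4n)$ has probability at least $1/(4n^2)$. On this event,

$$4a_t\zeta_{i,t}-a_t^2\le8M^2-a_t^2/2\le-24M^2n^3,$$

and the same bound holds for $\psi_t$. Thus $\mathbb E\psi_t\le4M^2-6M^2n<0$.

In both cases, $V_t=\mathbf 1[t\in\mathcal T_i]\,\psi_t(\Delta)$ satisfies $\mathbb E[V_t\mid\mathcal F_{t-1}]\le N^{O(1)}\beta$ at regular times. At other times this expectation is at most $4M^2$.

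Apply (5) to every $i$ and every $\Delta$ in the grid of mesh $h$ in the cube. There are $2^{O(n\iota)}=2^{O(n^2)}$ choices, so some $\ell=N^{O(1)}$ gives total failure probability $\delta/10$. Since $\sqrt T\le\beta T$, all these choices satisfy $\sum_tV_t\le N^{O(1)}\beta T$.

Finally, $\psi_t$ is $\Gamma$-Lipschitz in $a_t$. Moving $\Delta$ to the nearest grid point changes the sum by at most $T\Gamma h\,(1+s(R_0+T+2))\le1$. The bound therefore holds at $\Delta=\hat v_i-v_i^*$, and (11) completes the proof. ∎
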